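# The price of cross-validation in bandit selection of a motor task

Claude

*Autonomous unpublished manuscript*

## Abstract

*Objective.* The UCB-classif algorithm of Fruitet *et al* ranks motor tasks by a $q$-fold cross-validated classification rate, but its guarantee is proved for the training rate. We determine how much exploration the cross-validated rate requires.

*Approach.* Classifiers minimize the training error in a class of VC dimension $d\ge2$, and $q\ge4$. The lower bounds use tasks on which many classifiers nearly tie. The upper bounds use a log-determinant inequality for convex functions of a Gaussian vector.

*Main results.* Let the failure probability $e^{-L}$ be at most a small constant times $1/q$. Once the number $T$ of samples exceeds a fixed polynomial in $q,d,L$, the worst-case error of cross-validation, over classes and tasks, has order $\sqrt{M/T}$, where
$$M=d+L+q\min\Big\{d,\ \frac{L}{\log\big(2+qL/(d+L)\big)}\Big\}.$$
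With $\log q$ as the denominator, the lower bound holds for every class, including linear classifiers. For a polynomially small gap $\Delta$ and a polynomially large budget $N$, the best tuning of UCB-classif wastes order $M/\Delta^2$ trials in the worst case, with $L=\log N$. With leave-one-out and any fixed exploration constant, there are two tasks on which it abandons the better one with probability tending to one.

*Significance.* The exploration constant must depend on the number of folds, which the VC bound ignores.

## 1. Introduction

A brain-controlled button is operated by an imagined movement, and the movement that is easiest to detect differs between users. Fruitet *et al* [1] search for it with UCB-classif, a variant of the UCB algorithm [2]. Given a budget of $N$ trials, a task with $T$ samples receives an index equal to its estimated classification rate plus $\sqrt{a\log N/T}$. Taking $a$ proportional to the VC dimension $d$, they prove that a task whose rate is $\Delta$ below the best is presented $O(d\log N/\Delta^2)$ times.

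Their proof concerns the training rate of the best empirical classifier. Their algorithm computes a $q$-fold cross-validated rate, which can be much lower. This is the dangerous direction for a bandit: a task with a low index is not presented again, so its estimate is never corrected. We ask how small $a$ can be for the index that is actually computed.

The answer depends on the lower tail of cross-validation. Kearns and Ron [3] bounded the leave-one-out error of empirical risk minimizers, with a polynomial dependence on the failure probability. Related results for $q$ folds appear in [4, 5]. At failure probability $e^{-L}$, Cornec [6] obtains an error of order $\sqrt{(d\log T+qL)/T}$, whose last term is that of a single held-out fold. He also gives a variant using the independence of the folds. On the negative side, ties of the majority rule are known to spoil leave-one-out [3]. Nachum, Urbanke and Weinberger [7, 8] showed that they force a mean squared error of order $q^{1/2}/T$.

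We find the worst-case tail up to absolute constants, jointly in $q$, $d$ and $L$, for large samples. To our knowledge, both the matching lower bound and the logarithmic improvement on the held-out term are new. The lower bound builds on the tie mechanism of [3, 7], with many simultaneous ties, each among many candidates. The upper bound shows that no class produces ties more cheaply.

Section 2 gives the model and the hard tasks. Section 3 states the results, first for a fixed sample and then for the bandit. Section 4 discusses their scope, and the appendix contains the proofs.

## 2. Material and methods

### 2.1. Modeling the problem

As in the appendix of [1], a task is a distribution of labelled samples $z=(x,y)$, with $y\in\{0,1\}$. Each presentation gives one independent sample. Let $\mathcal H$ be a class of classifiers, subject to the usual measurability conditions, and put
$$f_h(z)=\mathbf 1\{h(x)=y\},\qquad r(h)=\mathbf E f_h,\qquad r^*=\sup_{h\in\mathcal H}r(h).$$
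Throughout, $d\ge2$ and $q\ge4$. Linear classifiers on $d-1$ features, with an intercept, have VC dimension $d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2. Evaluation of performances

Split $T=qn$ samples into $q$ folds of size $n$. Let $S_i(h)$ count the samples of fold $i$ that $h$ classifies correctly, and let $S=\sum_iS_i$. The classifier $h_i$ maximizes $S-S_i$. Ties are broken by any rule that sees only its training set. Put
$$\mathrm{Test}_i=\frac{S_i(h_i)}n,\qquad \mathrm{Train}_i=\frac{(S-S_i)(h_i)}{T-n}.$$
We consider the cross-validated rate and the clipped version used in [1]:
$$\hat r=\frac1q\sum_i\mathrm{Test}_i,\qquad \tilde r=\frac1q\sum_i\min(\mathrm{Train}_i,\mathrm{Test}_i)\le\hat r .$$

For a failure probability $\delta\le1/q$, set $L=\log(1/\delta)$, $\rho=qL/(d+L)$ and
$$\begin{aligned}
M_0&=d+L+q\min\{d,\ L/\log q\},\\
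M&=d+L+q\min\{d,\ L/\log(2+\rho)\},\\
M_1&=d+L+q\min\{d,\ L\}.
\end{aligned}$$
Then $q\le M_0\le 2M\le CM_1\le CM_0\log q$. Multiplying $L$ by a constant changes each quantity by at most a constant factor.

### 2.3. The algorithm

UCB-classif first presents each of the $K$ tasks $q_0\ge q$ times, where $Kq_0\le N$. Until the budget is spent, it then presents a task maximizing
$$B_k=\hat r_k+\sqrt{a\log N/T_k},$$
where $T_k$ is the current number of samples of task $k$. The estimate $\hat r_k$ uses the first $q\lfloor T_k/q\rfloor$ of them. In [1], $q_0=q$. We write $\Delta_k=\max_l r_l^*-r_k^*$.

### 2.4. Artificial tasks

Our hard tasks have an *anchor* point $x_0$ and $j$ *cells*. With probability $1/2$ the sample is $(x_0,1)$. Otherwise it falls in a uniformly chosen cell and has a fair label. A classifier chooses a label for $x_0$ and, separately in each cell, one of $m$ *options*.

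- **Type A.** The cells are single points that, together with $x_0$, are shattered by $\mathcal H$. The $m=2$ options are the two labels. This task exists for every class of VC dimension at least $j+1$.
- **Type B.** A sample in a cell carries $m$ fair bits, independent of each other and of the label. Option $l$ predicts bit $l$, so each cell selects one feature among $m$. The class has $2m^j$ members.

In both types $r^*=3/4$.

## 3. Results

### 3.1. Offline performance analysis

**Theorem 1 (lower bound).** *There is an absolute $c_0>0$ such that the following hold for $\delta\le c_0/q$ and $T$ a multiple of $q$.*

*(i) For every class of VC dimension $d$ and every $T\ge CM_0$, there is a task with $r^*\ge3/4$ such that, under every tie-breaking rule,*
$$\mathbf P\big(r^*-\hat r\ge c\sqrt{M_0/T}\big)\ge\delta .$$

*(ii) There is a class of VC dimension at most $d$, depending on $d,q,\delta$, for which the same holds with $M$ in place of $M_0$.*

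Since $\tilde r\le\hat r$, clipping does not help.

**Theorem 2 (upper bound).** *Let $\mathcal H$ have VC dimension at most $d$, let $\delta\le1/q$, and let $T$ be a multiple of $q$. For every task, with probability at least $1-\delta$,*
$$\max\{|\hat r-r^*|,\ |\tilde r-r^*|\}\le C\sqrt{M_1/T}.$$
*If $T\ge C\,(q(d+L))^{10}$, then $M_1$ can be replaced by $M$.*

The bound with $M_1$ is a routine refinement of [5, 6]. The bound with $M$ is the main technical result. Table 1 gives its three regimes.

**Table 1.** Order of $M$.

| Range of $d$ | Order of $M$ |
|---|---|
| $d\le L/\log q$ | $qd+L$ |
| $L/\log q\le d\le qL$ | $qL/\log(2+qL/d)$ |
| $d\ge qL$ | $d$ |

The quantities $M$ and $M_0$ have the same order unless $\sqrt q-1<d/L<q$. Outside that window, the large-sample result is therefore sharp for every individual class of VC dimension $d$.

### 3.2. Online performance analysis

Here $M_0,M,M_1$ are evaluated at $L=\log N$, and $T_k$ is the final number of presentations of task $k$.

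**Theorem 3.** *(i) Let $\mathcal H$ have VC dimension at most $d$, and let $\Delta_k>0$.*

- *With $a\log N=CM_1$ and $q_0=q$, we have $\mathbf ET_k\le CM_1/\Delta_k^2$.*
- *With $a\log N=CM$ and a suitable $q_0$ of order $(q(d+\log N))^{10}$, assuming $Kq_0\le N$, we have $\mathbf ET_k\le q_0+CM/\Delta_k^2$.*

*(ii) Let $\Delta\le c$ and $N\ge M^2\Delta^{-6}$. For every class of VC dimension $d$, every $a\ge0$ and every $q_0$, there are two tasks with gap $\Delta$ such that the inferior one has*
$$\mathbf ET_k\ge cM_0/\Delta^2 .$$
*For some class of VC dimension at most $d$, the same holds with $M$ in place of $M_0$.*

Thus $M/\Delta^2$ is the worst-case waste of the best tuning whenever (ii) applies and $M/\Delta^2\ge(q(d+\log N))^{10}$.

For bounded $q$, the factor $d\log N$ of [1] improves to $d+\log N$ and no further. When $q\gg\log N$ and $q/\log q\gg d$, we have $M_0\gg d\log N$. In the range of (ii), no tuning then attains the bound of [1].

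With leave-one-out, failure becomes the typical outcome, because a sequential algorithm has many occasions to meet a tie.

**Theorem 4.** *Let $\mathcal H$ shatter two points, and compute $\hat r_k$ by leave-one-out on all samples of task $k$. There are two fixed tasks, with rates $3/4$ and $2/3$, such that for every fixed $a>0$ and $q_0\ge2$,*
$$\mathbf P\big(\text{the better task is presented at most }(\log N)^2\text{ times}\big)\to1\qquad(N\to\infty).$$

## 4. Discussion and perspectives

More folds give each classifier more training data, but they also make a tie more damaging. The resulting cost belongs to the cross-validated index. The training-rate index analysed in [1] does not incur it. The experiments of [1] use eight folds, with leave-one-out only below eight samples, so our results do not call them into question. Our constants are not intended for numerical tuning.

The experiments also use a linear SVM. Take the shattered points to be the standard basis of $\mathbb R^d$. The objective of a soft-margin SVM without intercept then separates over coordinates, and each weight has the sign of the majority at its point. This SVM is therefore a training-error minimizer on our examples, and the lower bounds with $M_0$, as well as Theorem 4, apply to it. We claim no upper bound for the SVM.

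Two questions remain open. The first is whether the bound with $M$ holds below the polynomial sample size in Theorem 2. The second is whether linear classifiers attain $M$ inside the window $\sqrt q-1<d/L<q$. In both cases, our bounds on the estimation error differ by a factor of at most $C\sqrt{\log q}$.

## Appendix. Proofs

We use the following standard facts [9–12].

- **(F1)** For VC dimension at most $d$ and $k$ samples, $\mathbf E\sup_h|\sum(f_h-r(h))|\le C\sqrt{dk}$. The centred Gaussian process with the covariance of $(f_h)$ has expected absolute supremum at most $C\sqrt d$. For $\varepsilon\le1$, the class has an $\varepsilon$-net in $L^1$ of size at most $(C/\varepsilon)^d$.
- **(F2)** A function of $k$ independent variables with differences bounded by $b$ deviates from its mean by $x$, in a given direction, with probability at most $e^{-2x^2/(kb^2)}$. With another constant, the same holds for a function of a uniform permutation that changes by at most $b$ under a transposition.
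- **(F3)** A $b$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\log\mathbf Ee^{\theta(\Phi-\mathbf E\Phi)}\le\theta^2b^2/2$.
- **(F4)** For $p\in\{1/2,3/4\}$, $k\ge1$ and $0\le v\le k/8$, a $\mathrm{Bin}(k,p)$ variable deviates from its mean by at least $v$, in either given direction, with probability at least $ce^{-Cv^2/k}$.

### A.1. Simultaneous near-ties

**Lemma 1.** *There is an absolute $c_1>0$ with the following property. For a task of type A or B with $\log m\le c_1q$ and $T\ge Cqj$,*
$$\mathbf P\Big(r^*-\hat r\ge\tfrac1{32}\sqrt{qj/T}\Big)\ge\Big(c\sqrt{(\log m)/q}\Big)^j .$$

*Proof.* Put $R=q\sqrt{nj}$ and $t=\lfloor\sqrt{n/j}/64\rfloor\ge1$. Given an ordered pair of distinct options in cell $u$, let $D_{i,u}$ be the difference of their scores on fold $i$. Consider three events.

- $E_1$: in every cell, the two best total scores differ by at most $t$.
- $E_2$: for every choice of one pair per cell, $\sum_{i,u}|D_{i,u}|\ge R/8$.
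- $E_3$: $\max_hS(h)\le 3T/4+R/64$.

*The three events force a low estimate.* Let $\hat h$ maximize $S$. In each cell take its option and the runner-up, so that $D_u=\sum_iD_{i,u}\in[0,t]$. Switching any set of cells to the runner-up gives a member of the class. Hence
$$(S-S_i)(h_i)\ge(S-S_i)(\hat h)+\sum_u(D_{i,u}-D_u)_+ .$$
Subtract this from $S(h_i)\le S(\hat h)$ and sum over $i$. Since $D_u\ge0$, we have $\sum_i(D_{i,u})_+\ge\frac12\sum_i|D_{i,u}|$. Therefore
$$T\hat r\le S(\hat h)-\tfrac12\sum_{i,u}|D_{i,u}|+qjt\le\frac{3T}4-\frac R{32}.$$
Finally, $R/T=\sqrt{qj/T}$.

*Probability of $E_2$ and $E_3$.* For a fixed pair, $D_{i,u}$ is a sum of $n$ independent symmetric variables in $\{0,\pm1\}$. Its variance satisfies $\sigma^2\ge n/(4j)\ge1$, and its fourth moment is at most $4\sigma^4$. By Hölder's inequality, $\mathbf E|D_{i,u}|\ge\sigma/2$. The sum in $E_2$ thus has mean at least $R/4$, and one sample changes it by at most $2$. By (F2) and union bounds,
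$$\mathbf P(E_2^c)+\mathbf P(E_3^c)\le m^{2j}e^{-qj/128}+2m^je^{-qj/2048}\le3e^{-qj/4096},$$
provided $c_1\le1/4096$.

*Probability of $E_1$.* We claim that in a cell containing $k$ samples, the two best scores differ by at most $t$ with probability at least
$$c\,t\sqrt{\log m}\,\big/\sqrt{k+t^2\log m}.\tag{A.1}$$
The case $k=0$ is trivial. For type A the difference is $|2\,\mathrm{Bin}(k,1/2)-k|$, and (A.1) follows from Stirling's formula.

For type B the scores $X_1,\dots,X_m$ are independent $\mathrm{Bin}(k,1/2)$ variables, with mass function $p$. Let $X_{(1)}\ge X_{(2)}$ be the two largest. Put $v=c\min\{k,\sqrt{k\log m}\}$ and $b=k/2+v$. By (F4), $\mathbf P(X_1\ge b)\ge c/m$, so $\mathbf P(X_{(2)}\ge b)\ge c$.

For $x\ge b$ we have $p(x+1)\le e^{-2v/k}p(x)$. With $Y=\max_{l\ge2}X_l$, this gives
$$\begin{aligned}
\mathbf P(X_{(1)}>X_{(2)}+t,\ X_{(2)}\ge b)&=m\,\mathbf P(X_1>Y+t,\ Y\ge b)\\
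&\le e^{-2vt/k}\,m\,\mathbf P(X_1>Y\ge b)\\
&\le e^{-2vt/k}\,\mathbf P(X_{(2)}\ge b).
\end{aligned}$$
The difference is therefore at most $t$ with probability at least $c(1-e^{-2vt/k})$. This implies (A.1).

Given the cell counts, which sum to at most $T$, the cells are independent. Multiply (A.1) over the cells and apply the arithmetic–geometric mean inequality:
$$\mathbf P(E_1)\ge\Big(\frac{c\,t\sqrt{\log m}}{\sqrt{T/j+t^2\log m}}\Big)^j\ge\Big(c\sqrt{(\log m)/q}\Big)^j .$$
Since $\log2\le c_1q$, a small $c_1$ forces $q$ to be large. Then $3e^{-qj/4096}$ is at most half of this bound, which proves the lemma. ∎

### A.2. Proof of Theorem 1

(i) We give one task for each term of $M_0$.

*The term $L$.* Use the point $x_0$ alone, with $\mathbf P(y=1)=3/4$, and let $X$ count the labels equal to $1$. Step 1 of section A.4 shows that $T\hat r\le\max_hS(h)=\max(X,T-X)$. By (F4), with probability at least $\delta$ we have $T/2\le X\le3T/4-c\sqrt{LT}$. Here we use that $L$ and $T/L$ exceed large constants.

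*The term $d$, when $d\ge q$.* Modify type A with $j=d-1$ so that $\mathbf P(y=1)=1/2+\eta$ in each cell, where $\eta=\sqrt{d/T}$. By the Berry–Esseen theorem, the training majority in a given cell is strictly wrong with probability at least $c$. Each wrong cell costs $\eta/(d-1)$. Since $h_i$ is independent of fold $i$, we obtain $\mathbf E(r^*-\hat r)\ge c\eta$.

By (F1) and (F2), $r^*-r(h_i)$ has $L^2$ norm at most $C\eta$. The difference $\mathrm{Test}_i-r(h_i)$ has $L^2$ norm at most $n^{-1/2}\le\eta$. The Paley–Zygmund inequality gives $\mathbf P(r^*-\hat r\ge c\eta)\ge c\ge\delta$.

*The third term, when $c_1q\ge\log2$.* Use type A with
$$j=\min\{d-1,\ \max\{1,\lfloor c_2L/\log q\rfloor\}\},$$
where $c_2$ is a small constant. Then $j$ has order $\min\{d,L/\log q\}$. The probability in Lemma 1 is at least $(c/\sqrt q)^j$. It exceeds $\delta$ by the choice of $c_0$ if $j=1$, and by the choice of $c_2$ otherwise.

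These tasks cover all cases. If $d<q$, the third term is at least $d$. If $c_1q<\log2$, the third term is $O(d)$, and either $d\ge q$ or $d=O(1)$.

(ii) Fix a large constant $\rho_0$. If $\rho\le\rho_0$, then $M\le C(d+L)$. If $\rho\ge\sqrt q$, then $M\le2M_0$. In both cases (i) suffices.

Otherwise put $\Lambda=\log(2+\rho)$. Then $\Lambda\le L<d/2$, the ratio $d/L$ lies between $2q/(3\rho)$ and $q/\rho$, and $qL/\Lambda\le M\le2qL/\Lambda$. Use type B with
$$j=\max\{1,\lfloor c_2L/\Lambda\rfloor\},\qquad m=2^{\lfloor(d-1)/j\rfloor}.$$
The class has at most $2^d$ members, so its VC dimension is at most $d$. From $c_2L/(2\Lambda)\le j\le L/\Lambda$ we get
$$\frac{cq}\rho\le\log m\le\frac{2q\Lambda}{c_2\rho}\le c_1q,$$
where the last step holds for $\rho_0$ large. Lemma 1 gives $r^*-\hat r\ge c\sqrt{M/T}$ with probability at least $(c/\sqrt\rho)^j$. As before, this exceeds $\delta$. ∎

### A.3. A Gaussian inequality

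Let $V$ be a finite subset of the unit ball of $\mathbb R^p$, and let $\xi,g$ be independent standard Gaussian vectors. Put $\|x\|_*=\max_{v\in V}|\langle x,v\rangle|$ and $w=\mathbf E\|g\|_*$.

**Lemma 2.** *Let $\psi$ be smooth and convex, with gradient in the convex hull of $V$. For $s>0$, put $\psi_s(x)=\mathbf E\psi(x+sg)$ and $D=(\psi_s-\psi)/s^2\ge0$. For all $\theta>0$ and $\kappa\ge e^2$,*
$$\log\mathbf Ee^{\theta D(\xi)}\le\frac{\kappa\theta w}2+\frac{\kappa^2\theta^2}2+\frac{2\theta^2}{s^2\log\kappa}.$$

The proof uses the classical Jacobian formula for a nonlinear shift of Gaussian measure [13]. It is close in spirit to the Wills-functional inequalities of [14, 15].

*Proof.* Gaussian integration by parts gives
$$H(x):=\nabla^2\psi_s(x)=s^{-1}\mathbf E[\nabla\psi(x+sg)\,g^\top].$$
This matrix is positive semidefinite. Convexity gives $\psi(x+sg)-\psi(x)\le s\langle\nabla\psi(x+sg),g\rangle$, so $D\le\operatorname{tr}H$. Bessel's inequality gives $\operatorname{tr}H^2\le s^{-2}$.

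For $\lambda\ge0$,
$$\lambda\le\tfrac12\log(1+\kappa\lambda)+2\lambda^2/\log\kappa .$$
To check this, put $\lambda_0=\frac12\log\kappa\ge1$. For $\lambda\ge\lambda_0$ the second term suffices. For $\lambda\le\lambda_0$ the first suffices, since it is concave, vanishes at $0$ and is at least $\lambda_0$ at $\lambda_0$.

Apply this to the eigenvalues of $\theta H$. With $\sigma=\kappa\theta$,
$$\theta D\le\tfrac12\log\det(I+\sigma H)+\frac{2\theta^2}{s^2\log\kappa}.\tag{A.2}$$

The map $x\mapsto x+\sigma\nabla\psi_s(x)$ is injective and has Jacobian $\det(I+\sigma H)$. Changing variables in the Gaussian integral gives
$$\mathbf E\big[\det(I+\sigma H(\xi))\,e^{-\sigma\|\xi\|_*-\sigma^2/2}\big]\le1 .$$
By Cauchy–Schwarz and (F3),
$$\mathbf E\det(I+\sigma H(\xi))^{1/2}\le\big(\mathbf Ee^{\sigma\|\xi\|_*+\sigma^2/2}\big)^{1/2}\le e^{\sigma w/2+\sigma^2/2}.$$
Combine this with (A.2). ∎

### A.4. Proof of Theorem 2

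Put $\bar S_i=S_i-nr$ and $\bar S=\sum_i\bar S_i$, and let $\|\cdot\|$ denote the supremum norm over classifiers. Each probabilistic bound below holds with probability at least $1-\delta$. Applying them with $\delta/10$ changes only constants.

*Step 1: overestimation and clipping.* Let $\hat h$ maximize $S$, chosen as a function of the unordered sample. We have $S(h_i)\le S(\hat h)$ and $(S-S_i)(h_i)\ge(S-S_i)(\hat h)$. Hence $S_i(h_i)\le S_i(\hat h)$, as observed in [3, 6]. By (F1) and (F2),
$$\hat r\le S(\hat h)/T\le r^*+C\sqrt{(d+L)/T}.$$
The same inequalities give
$$\hat r-\tilde r\le\frac1{T-n}\sum_i\big|S_i(\hat h)-S(\hat h)/q\big| .$$
Given the unordered sample, the folds form a uniform partition. The last sum has conditional mean at most $q\sqrt n/2$, and a transposition changes it by at most $2$. So $\hat r-\tilde r\le C\sqrt{(q+L)/T}$. As $q\le2M$, it remains to bound $r^*-\hat r$ from above.

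*Step 2: all sample sizes.* Since $r^*-r(h_i)\le2\|\bar S-\bar S_i\|/(T-n)$,
$$T(r^*-\hat r)\le\frac2{q-1}\sum_i\|\bar S-\bar S_i\|+G_0,\qquad G_0=-\sum_i\bar S_i(h_i).$$
By (F1) and (F2), the first term is at most $C\sqrt{T(d+L)}$, and
$$G_0\le\sum_i\|\bar S_i\|\le C\sqrt{T(qd+L)}.\tag{A.3}$$
Jensen's and Hoeffding's inequalities also give
$$\mathbf Ee^{\theta G_0}\le\frac1q\sum_i\mathbf Ee^{-q\theta\bar S_i(h_i)}\le e^{q\theta^2T/8},$$
so $G_0\le\sqrt{qTL/2}$. This proves the bound with $M_1$.

*Step 3: smoothing.* Assume now $T\ge C(q(d+L))^{10}$, and put $\ell=d\log T+L$. Then $T\ge q^6\ell^9$.

Take a $1/T$-net $\mathcal H_0\subset\mathcal H$ with $\log|\mathcal H_0|\le C\ell$, and let $\pi h$ be a nearest member to $h$. The disagreement sets of pairs of classifiers have growth function at most $(2T+1)^{2d}$ on $2T$ points. By the relative deviation bound [12, theorem 5.1], with probability at least $1-\delta$, every $h$ disagrees with $\pi h$ on at most $C\ell$ samples.

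Set $\beta=q\ell/\sqrt T\le\ell^{-1/2}$ and, for $u\in\mathbb R^{\mathcal H_0}$, define
$$F(u)=\frac1\beta\log\sum_{h\in\mathcal H_0}\exp\big(\beta[(T-n)r(h)+u(h)]\big).$$
This exceeds the corresponding maximum by an amount between $0$ and $C\ell/\beta$. On the event above, $\pi h_i$ maximizes $S-S_i$ over $\mathcal H_0$ up to $C\ell$. Evaluating at $\pi h_i$ therefore gives
$$F(\bar S-2\bar S_i)\ge F(\bar S-\bar S_i)-\bar S_i(h_i)-C\ell/\beta .$$
Summing over $i$,
$$G_0\le G+C\sqrt T,\qquad G=\sum_i\big[F(\bar S-2\bar S_i)-F(\bar S-\bar S_i)\big].$$

*Step 4: Gaussian replacement.* We use Lindeberg's method with a soft maximum, as in [16]. The variable $G$ is a function of $T$ independent centred vectors $U=(f_h(z)-r(h))_{h\in\mathcal H_0}$, with $\|U\|\le1$. Let $0<\theta\le\sqrt{L/T}$, so that $q\theta\le\beta$.

Fix all vectors but one, and let $\Psi(v)$ be the value of $e^{\theta G}$ when that vector equals $v$. It enters each of the $2q$ terms of $G$ with coefficient $0$ or $\pm1$. For $k\le3$, the $k$th derivative of $F$ in direction $v$ is at most $C\beta^{k-1}\|v\|^k$ in absolute value. Consequently
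$$|\log\Psi(v)-\log\Psi(0)|\le2\beta\|v\|,$$
and the second-order Taylor remainder of $\Psi$ at $0$ is at most $C\beta^3\|v\|^3e^{2\beta\|v\|}\Psi(0)$.

Let $W$ be a centred Gaussian vector with the covariance of $U$. We have $\mathbf E\|W\|\le C\sqrt\ell$ and $\beta\sqrt\ell\le1$. So (F3) gives $\mathbf E\|W\|^3e^{2\beta\|W\|}\le C\ell^{3/2}$, and Jensen's inequality gives $\mathbf E\Psi(W)\ge c\Psi(0)$. The first two moments of $U$ and $W$ agree, whence
$$\mathbf E\Psi(U)\le(1+C\beta^3\ell^{3/2})\,\mathbf E\Psi(W).$$
Now $T\beta^3\ell^{3/2}=q^3\ell^{9/2}/\sqrt T\le1$. Replacing all $T$ vectors therefore gives
$$\mathbf Ee^{\theta G}\le C\,\mathbf Ee^{\theta G'},$$
where $G'$ is the Gaussian version of $G$.

*Step 5: the Gaussian bound.* Choose vectors $v_h$ whose inner products are the covariances of the $f_h$, $h\in\mathcal H_0$. They lie in the unit ball, and their width satisfies $w\le C\sqrt d$ by (F1). The function
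$$\phi(x)=n^{-1/2}F\big((\sqrt n\langle x,v_h\rangle)_h\big)$$
is convex, with gradient in their convex hull. For independent standard Gaussian vectors $g_1,\dots,g_q$ with sum $Z$, we have in distribution
$$G'=\sqrt n\sum_i[\phi(Z-2g_i)-\phi(Z-g_i)].$$

Put $X=(1-2/q)Z$ and $Y_i=g_i-Z/q$. The family $(Y_i)$ is independent of $Z$. By Jensen's inequality,
$$\sum_i\phi(Z-g_i)\ge q\,\phi(X+Z/q)\ge q\,\phi(X)-\|Z\|_* .$$
Given $Z$, the sum $\sum_i\phi(Z-2g_i)=\sum_i\phi(X-2Y_i)$ is a $2\sqrt q$-Lipschitz function of a standard Gaussian vector. By convexity, its conditional mean is at most $q\,\mathbf E_g\phi(X+2g)$.

Write $Z=\sqrt q\,\xi$ and $\alpha=(1-2/q)\sqrt q\in[\sqrt q/2,\sqrt q]$. Let $D$ be as in Lemma 2, with $\psi(x)=\phi(\alpha x)/\alpha$ and $s=2/\alpha$. Then
$$\mathbf E_g\phi(X+2g)-\phi(X)=4D(\xi)/\alpha .$$
With $\tau=\theta\sqrt T$, (F3) yields
$$\mathbf E[e^{\theta G'}\mid Z]\le\exp\big(\tau\|\xi\|_*+8\tau D(\xi)+2\tau^2\big).$$
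Apply Cauchy–Schwarz, (F3) and Lemma 2, noting that $s^{-2}\le q/4$. For every $\kappa\ge e^2$,
$$\log\mathbf Ee^{\theta G'}\le C\tau\kappa\sqrt d+C\tau^2\big(\kappa^2+q/\log\kappa\big).$$

Take $\tau^2=L/(\kappa^2+q/\log\kappa)\le L$, which is allowed in Step 4. Markov's inequality and Step 3 give
$$G_0\le C\sqrt{T\big(\kappa^2(d+L)+qL/\log\kappa\big)} .$$
Finally choose $\kappa=e^2(1+\rho)^{1/4}$. Since $qL=\rho(d+L)$ and $\sqrt{1+\rho}\le C(1+\rho/\log(2+\rho))$,
$$G_0\le C\sqrt{T\big(d+L+qL/\log(2+\rho)\big)} .$$
The smaller of this bound and (A.3) is at most $C\sqrt{TM}$. ∎

### A.5. Proofs of Theorems 3 and 4

*Theorem 3(i).* In the second case, take $q_0$ to be a multiple of $q$ above the threshold of Theorem 2. Apply that theorem with $\delta=N^{-2}$ to a best task and to task $k$, at every multiple of $q$ between $q_0$ and $N$.

With probability at least $1-1/N$, both estimates always lie within their bonuses of the true rates. After the initial phase, task $k$ is then presented only while $\Delta_k\le2\sqrt{a\log N/T_k}$. The exceptional event adds at most $1$ to $\mathbf ET_k$.

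*Theorem 3(ii).* The argument follows the usual reason why too little exploration can trap UCB [17]. Let $M'$ be $M_0$ or $M$, as appropriate, evaluated at $\delta=N^{-1/2}$. The hypotheses imply $\delta\le c_0/q$.

Let $T^*$ be the largest multiple of $q$ for which the deviation $c\sqrt{M'/T^*}$ of Theorem 1 is at least $6\Delta$. Then $T^*$ has order $M'/\Delta^2$. As $\Delta$ is small, $CM'\le T^*\le N/5$. If $q_0\ge T^*$ there is nothing to prove, so assume $q_0<T^*$.

We use an auxiliary task $\mathcal P_p$, supported on $x_0$, with $\mathbf P(y=1)=p\ge3/4-\Delta$. Running averages form a reverse martingale. By Doob's inequality, with probability at least $\Delta/(1-p+\Delta)$, the running frequency of the label $0$ always stays below $1-p+\Delta$.

On this event the label $1$ always has frequency above $0.7$, so it is the strict majority in every training set. The estimate then equals a running frequency, and always exceeds $p-\Delta$. There are two cases.

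- **Case $a\log N\ge16\Delta^2T^*$.** Use the tasks $\mathcal P_1$ and $\mathcal P_{1-\Delta}$. The event above has probability at least $1/2$. Suppose that it holds and that the inferior task ends with fewer than $T^*$ samples. At its last presentation, the better task already had at least $4T^*$ samples. Comparing the indices gives
$$1+\tfrac12\sqrt{a\log N/T^*}>1-2\Delta+\sqrt{a\log N/T^*},$$
which contradicts the case assumption. The expected waste is thus at least $T^*/2$.

- **Case $a\log N<16\Delta^2T^*$.** Use the task of Theorem 1 at sample size $T^*$, with rate $r^*$, and the task $\mathcal P_{r^*-\Delta}$. With probability at least $N^{-1/2}\Delta$, the first index is below $r^*-2\Delta$ after $T^*$ samples, while the second is always above $r^*-2\Delta$. The better task is then presented at most $T^*$ times. The expected waste is at least $\Delta\sqrt N/2\ge M/(2\Delta^2)$. ∎

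*Theorem 4.* Use a type A task with one cell, and the task $\mathcal P_{2/3}$.

The index of the second task is at least $1$ while it has at most $a\log N$ samples. By the strong law of large numbers, with probability tending to one, its frequency of the label $1$ is at least $0.6$ at all larger sample sizes. Its leave-one-out estimate then equals that frequency, so its index never falls below $0.6$.

For the first task, the difference between the two label counts in the cell is a lazy simple random walk. By the arcsine law, with probability tending to one, it vanishes at some $T$ with $400a\log N<T\le(\log N)^2$. With probability tending to one, the anchor holds a fraction at most $0.55$ of the samples throughout this range.

At such a tie, removing any sample from the cell leaves a strict majority for the opposite label. Leave-one-out therefore misclassifies the whole cell. The index is below $0.55+0.05=0.6$, so the task is never presented more than $T$ times. ∎
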